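# A Comparison Proof of Global Convergence for Identical Competing Viruses in a Networked SIS Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns identical viruses competing in a networked susceptible-infected-susceptible (SIS) model, on a strongly connected graph, with positive healing rates, and above the epidemic threshold. Gracy, Ye, Anderson and Uribe showed that three such viruses, all initially present, converge exponentially fast to a point on a plane of coexistence equilibria. We give a short, self-contained proof, valid for any number of viruses. Each virus and the total infection solve the same linear time-varying system, and positivity of its solutions yields both the convergence of the total and the convergence of each virus's share. The proof uses no Lyapunov function, no spectral gap, and no prior stability theorem for the single-virus model.

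**Key words.** Epidemic processes, competing viruses, coexistence equilibria, comparison principle.

## 1. Introduction

Networked SIS models describe an infection that spreads among interconnected populations and confers no immunity. For one virus on a strongly connected graph, Lajmanovich and Yorke [4] proved that, above the epidemic threshold, every nonzero trajectory tends to a unique endemic equilibrium. Khanafer, Başar and Gharesifard [3] gave a proof by a quadratic Lyapunov function, and obtained local exponential stability by linearization.

Competition produces more varied behavior. Two competing viruses form a monotone system [12], whereas three do not preserve any orthant order [1]. When the viruses are identical, there is a continuum of coexistence equilibria [8]. Gracy, Ye, Anderson and Uribe proved that, for three identical viruses, this continuum attracts every trajectory on which all three are present; see [1, Theorem 7] and the conference version [2, Theorem 4]. This is the one result of [1] that determines the endemic dynamics globally, and we take it as the main theorem. The other results of [1] are not treated here.

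The proof in [1] first quotes global exponential convergence for a single virus from [3]. It then constructs a diagonal Lyapunov matrix for a singular M-matrix, passes to an oblique projection of the state, estimates a quadratic form by the Courant–Fischer theorem, and integrates a perturbed differential inequality. Recent work on identical strains with coinfection [5] also starts by quoting the single-virus theorem.

We replace all of these steps, including the quoted theorem, by one elementary fact: a linear system with nonnegative off-diagonal coefficients preserves nonnegativity. Under the assumptions of Section 2, our contributions are as follows.

i) The total infection $z(t)$, multiplied by a decaying exponential, bounds its own distance from the endemic equilibrium. This proves single-virus convergence in a few lines, with an explicit rate; see Proposition 1.

ii) The shares of a virus at the different nodes lie in nested intervals whose lengths decay geometrically; see Proposition 2.

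iii) Together, these give [1, Theorem 7] for any number of viruses, with a rate independent of the initial condition; see Theorem 1.

Several ingredients are known. Summing the viruses is the first step in [1]. The error equation (3.2) appears in discrete time in Prasse and Van Mieghem [9, Proposition 1], whose convergence proof goes through a uniform positive lower bound on the trajectory. Comparing the error with the trajectory itself removes the need for such a bound; we have not seen this step elsewhere. The argument for ii) is the classical Markov–Doeblin contraction for products of positive matrices [10]. Lemmas 1–3 are standard, and we include their proofs.

**Paper Outline.** Section 2 presents the model and the preliminary lemmas. Section 3 treats the total infection, and Section 4 proves the main theorem. Section 5 concludes.

**Notations.** Let $[n]=\{1,\dots,n\}$. The vectors of zeros and ones are $\mathbf 0$ and $\mathbf 1$. For vectors or matrices, $a\ge b$ is meant entrywise, $a>b$ means $a\ge b$ and $a\ne b$, and $a\gg b$ means strict inequality in every entry. We write $|a|$ for the entrywise absolute value, $\|a\|$ for the maximum norm, and $\rho(\cdot)$ for the spectral radius. A square matrix is *Metzler* if its off-diagonal entries are nonnegative. It is *irreducible* if the directed graph of its nonzero off-diagonal entries is strongly connected.

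## 2. Problem Formulation

### 2.1. Model

There are $n\ge2$ populations and $m$ identical viruses, with healing rates $D=\operatorname{diag}(\delta_i)$ and infection matrix $B$. Let $x_i^k$ be the fraction of population $i$ infected by virus $k$, and put $z=x^1+\dots+x^m$. The dynamics are

$$\dot x^k=\big(-D+(I-\operatorname{diag}(z))B\big)x^k,\qquad k\in[m], \tag{2.1}$$

with initial conditions in

$$\mathcal D=\{(x^1,\dots,x^m): x^k\ge\mathbf 0\text{ for all }k,\ z\le\mathbf 1\}.$$

The tri-virus system has $m=3$, and the single-virus system has $m=1$.

Along a given trajectory, define $A(t)=-D+(I-\operatorname{diag}(z(t)))B$. Then $x^1,\dots,x^m$, their sum $z$, and all their constant linear combinations solve the same linear system

$$\dot y=A(t)y. \tag{2.2}$$

### 2.2. Assumptions

For $m=3$, the following are the hypotheses of [1, Theorem 7].

**Assumption 1.** Every $\delta_i$ is positive, and $B$ is nonnegative and irreducible.

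**Assumption 2.** $\rho(D^{-1}B)>1$.

### 2.3. Preliminary lemmas

The first lemma is the linear comparison principle; see, for instance, [11].

**Lemma 1.** *Let $M(t)$ be a continuous Metzler matrix on $[t_0,t_1]$, where $t_0<t_1$. Let $y$ be continuously differentiable, with $\dot y\ge M(t)y$ and $y(t_0)\ge\mathbf 0$. Then $y\ge\mathbf 0$ on $[t_0,t_1]$. If also $y(t_0)\neq\mathbf 0$ and $M(t_1)$ is irreducible, then $y(t_1)\gg\mathbf 0$.*

*Proof:* Replacing $y$ by $e^{\theta t}y$ and $M$ by $M+\theta I$ with $\theta$ large, we may assume $M\ge0$. Write $\dot y=My+g$ with $g\ge\mathbf 0$. The Picard iterates of this equation are nonnegative, so $y\ge\mathbf 0$, and hence $\dot y\ge\mathbf 0$.

Suppose $y_i(t_1)=0$. Then $y_i$ vanishes on $[t_0,t_1]$, so $0=\dot y_i(t_1)\ge\sum_jM_{ij}(t_1)y_j(t_1)$. Thus $y_j(t_1)=0$ whenever $M_{ij}(t_1)>0$. If $M(t_1)$ is irreducible, this forces $y(t_1)=\mathbf 0$, and therefore $y(t_0)=\mathbf 0$. ∎

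In particular, $e^{M}\gg0$ for every constant irreducible Metzler matrix $M$.

**Lemma 2.** *Under Assumption 1, a solution of (2.1) starting in $\mathcal D$ exists and stays in $\mathcal D$ for all $t\ge0$, and $A(t)$ is Metzler. If $x^k(0)>\mathbf 0$, then $x^k(t)\gg\mathbf 0$ for all $t>0$.*

*Proof:* The susceptible fraction $s_i=1-z_i$ satisfies

$$\dot s_i=\delta_i-\big(\delta_i+(Bz)_i\big)s_i,\qquad s_i(0)\ge0.$$

Since $\delta_i>0$, an integrating factor gives $s_i(t)>0$ for $t>0$, as long as the solution exists. Hence $A(t)$ is Metzler, and it is irreducible for $t>0$. Lemma 1 gives the claims about the signs of the $x^k$. The solution stays in the compact set $\mathcal D$, so it is global. ∎

### 2.4. Equilibria of the model

We construct the single-virus endemic equilibrium by the usual monotone iteration; see [6]. This requires one part of the Perron–Frobenius theorem [7, Section 8.3]: an irreducible nonnegative matrix $N$ has a vector $v\gg\mathbf 0$ with $Nv=\rho(N)v$. Apart from basic theory of differential equations, this is the only result we import for the proof of Theorem 1.

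**Lemma 3.** *Under Assumptions 1 and 2, there is a vector $\tilde x$ with $\mathbf 0\ll\tilde x\ll\mathbf 1$ such that*

$$D\tilde x=(I-\operatorname{diag}(\tilde x))B\tilde x. \tag{2.3}$$

*Proof:* Put $N=D^{-1}B$ and $r=\rho(N)>1$. The map $F_i(y)=(Ny)_i/(1+(Ny)_i)$ is continuous and order preserving from $[0,1]^n$ into $[0,1)^n$, and its fixed points solve (2.3). Take $v\gg\mathbf 0$ with $Nv=rv$, scaled so that $1+rv_i\le r$ for all $i$. Then $F(v)\ge v$, so the iterates of $v$ increase to a fixed point $\tilde x$, and $v\le\tilde x\ll\mathbf 1$. ∎

Fix such a vector $\tilde x$; its uniqueness will follow from Proposition 1. Define

$$\mathcal E=\Big\{(\alpha_1\tilde x,\dots,\alpha_m\tilde x):\ \alpha_k>0\text{ for all }k,\ \textstyle\sum_k\alpha_k=1\Big\}.$$

**Remark 1.** In the statement of [1, Theorem 7], the set $\mathcal E$ is printed with the conditions $\sum_k\alpha_kx^k=\tilde x$ and $\sum_k\alpha_k=1$. This is a misprint, since it excludes the equilibrium $(\tilde x/3,\tilde x/3,\tilde x/3)$. The set above is the one used in the proofs of both parts of that theorem.

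## 3. Convergence of the total infection

Let $\Gamma=\operatorname{diag}(B\tilde x)$ and $\gamma=\min_i(B\tilde x)_i$. By (2.3), $\gamma>0$.

**Proposition 1.** *Consider system (2.1) under Assumptions 1 and 2. For every nonzero initial condition in $\mathcal D$, there is a constant $C$ such that*

$$|z(t)-\tilde x|\le Ce^{-\gamma t}z(t)\le Ce^{-\gamma t}\mathbf 1,\qquad t\ge1. \tag{3.1}$$

*In particular, $\tilde x$ is the only nonzero equilibrium of the single-virus system in $[0,1]^n$.*

*Proof:* Put $w=z-\tilde x$. By (2.3), $A(t)\tilde x=-\operatorname{diag}(w)B\tilde x=-\Gamma w$. Therefore

$$\dot w=A(t)z=A(t)w+A(t)\tilde x=(A(t)-\Gamma)w. \tag{3.2}$$

Since $z(1)\gg\mathbf 0$, we can choose $C>0$ so that $p(t)=Ce^{-\gamma t}z(t)$ satisfies $p(1)\ge|w(1)|$. Since $p\ge\mathbf 0$,

$$\dot p=(A(t)-\gamma I)p\ge(A(t)-\Gamma)p.$$

Lemma 1, applied to $p+w$ and to $p-w$ with $M=A-\Gamma$, gives $|w|\le p$ for $t\ge1$. This is (3.1). For uniqueness, apply (3.1) to a constant solution with $m=1$. ∎

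## 4. Global convergence to the plane of coexistence equilibria

It remains to see how the total is divided among the viruses. Define the irreducible Metzler matrix

$$A_0=-D+\tfrac12(I-\operatorname{diag}(\tilde x))B.$$

Let $c>0$ be the smallest entry of $e^{A_0}$, and put $\mu=\frac c2\mathbf 1^\top\tilde x$.

**Proposition 2.** *Consider system (2.1) under Assumptions 1 and 2, with an initial condition in $\mathcal D$ such that $x^k(0)>\mathbf 0$. There are constants $\alpha_k\in(0,1]$ and $C_k$ such that*

$$|x^k(t)-\alpha_kz(t)|\le C_ke^{-\mu t}\mathbf 1,\qquad t\ge1. \tag{4.1}$$

*Proof:* For $t\ge1$, let $[a(t),b(t)]\subset(0,1]$ be the smallest interval containing the shares $x_i^k(t)/z_i(t)$, $i\in[n]$. For fixed $t$, the two functions

$$\tau\mapsto x^k(\tau)-a(t)z(\tau),\qquad \tau\mapsto b(t)z(\tau)-x^k(\tau) \tag{4.2}$$

solve (2.2) and are nonnegative at $\tau=t$. By Lemma 1 they remain nonnegative, so the intervals are nested. Let $\alpha_k$ be a point common to all of them. Then $\alpha_k\in(0,1]$ and $|x^k(t)-\alpha_kz(t)|\le d(t)\mathbf 1$, where $d=b-a$ is nonincreasing.

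By Proposition 1, there is $T\ge1$ such that $z(t)\ge\frac12\tilde x$ and $A(t)\ge A_0$ for all $t\ge T$. Let $t\ge T$, and let $y$ be either function in (4.2). Then $\dot y\ge A_0y$ on $[t,t+1]$. Lemma 1, applied to $y(\tau)-e^{(\tau-t)A_0}y(t)$, gives

$$y(t+1)\ge e^{A_0}y(t)\ge c\,\big(\mathbf 1^\top y(t)\big)\,z(t+1),$$

where the last step uses $z\le\mathbf 1$. For the two choices of $y$, this says

$$a(t+1)\ge a(t)+c\,\mathbf 1^\top\big(x^k(t)-a(t)z(t)\big),$$

$$b(t+1)\le b(t)-c\,\mathbf 1^\top\big(b(t)z(t)-x^k(t)\big).$$

Subtracting, we obtain

$$d(t+1)\le\big(1-c\,\mathbf 1^\top z(t)\big)d(t)\le(1-\mu)d(t)\le e^{-\mu}d(t).$$

Since $d\le1$ is nonincreasing, $d(t)\le e^{-\mu(t-T-1)}$ for all $t\ge1$, and (4.1) follows. ∎

We now have the main result. The case $m=3$ gives [1, Theorem 7].

**Theorem 1.** *Consider system (2.1) with $m\ge2$ under Assumptions 1 and 2. Let $\tilde x$ be the unique endemic equilibrium of the single-virus system, and let $\lambda=\min\{\gamma,\mu\}>0$, which depends only on $(D,B)$.*

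*i) For every initial condition in $\mathcal D$ with $x^k(0)>\mathbf 0$ for all $k\in[m]$, there are a point $(\alpha_1\tilde x,\dots,\alpha_m\tilde x)\in\mathcal E$ and a constant $K$ such that*

$$\|x^k(t)-\alpha_k\tilde x\|\le Ke^{-\lambda t},\qquad t\ge0,\ k\in[m].$$

*ii) The set $\mathcal E$ is connected, and each of its points is an equilibrium at which every virus is present in every population.*

*Proof of statement i):* By (3.1) and (4.1), for $t\ge1$,

$$\|x^k(t)-\alpha_k\tilde x\|\le\|x^k(t)-\alpha_kz(t)\|+\alpha_k\|z(t)-\tilde x\|\le(C_k+C)e^{-\lambda t}.$$

A larger constant covers $0\le t\le1$. Each $\alpha_k$ is positive, and letting $t\to\infty$ in $\sum_kx^k=z$ gives $\sum_k\alpha_k=1$.

*Proof of statement ii):* The set $\mathcal E$ is convex. At each of its points, $z=\tilde x$ and $x^k=\alpha_k\tilde x\gg\mathbf 0$, so the right side of (2.1) vanishes by (2.3). ∎

**Remark 2.** The constant $K$ must depend on the initial condition, because trajectories starting near the disease-free equilibrium take arbitrarily long to leave its vicinity.

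## 5. Conclusion

We proved that identical viruses, all initially present on a strongly connected network above the epidemic threshold, converge exponentially fast to a coexistence equilibrium. The proof consists of two comparisons with the total infection $z(t)$: the error $z-\tilde x$ is trapped between $\pm Ce^{-\gamma t}z$, and each virus is trapped between $a(t)z$ and $b(t)z$.

Both comparisons use the fact that all viruses solve the same system (2.2). They therefore do not settle convergence for the planes of equilibria formed by non-identical viruses in [1, Proposition 8].
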